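\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\AR}{\mathbb{R}}

\begin{document}

\title{Smallest normalized nonnegative models from vertex covers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalized nonnegative model explains the ratings of many users as mixtures of the ratings of a few stereotypes. Stark~\cite{stark} proved that finding the smallest such model for given data is \emph{NP}-hard. His proof rests on Vavasis's theorem about exact nonnegative matrix factorization. We give a direct proof of a few lines. To a graph on $n$ vertices we assign like/dislike data with one user per vertex and one user per edge, and we show that the smallest model has dimension $n$ plus the size of a smallest vertex cover. The only result we import is the \emph{NP}-hardness of vertex cover. A second, independent reduction treats the special case of a single item and dimension equal to rank, and thereby gives a short proof of Vavasis's theorem itself.
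\end{abstract}

\section{Introduction}

A recommender system is easy to interpret if it describes every user as a mixture of a small number of stereotypes. The normalized nonnegative models (NNMs) studied by Stark~\cite{stark} are descriptions of this kind, and their dimension is the number of stereotypes. One would like to make that number as small as the data allow. Theorem~1 of~\cite{stark} says that this task is \emph{NP}-hard.

Where does the hardness come from? The proof in~\cite{stark} rescales a nonnegative matrix factorization (NMF) and leaves the combinatorial work to Vavasis~\cite{vavasis}. Shorter routes lead through the work of Shitov~\cite{shitov} or of Kiefer and Wachter~\cite{kw}. The first needs a theorem for eliminating unknown matrix entries. The second needs gadgets for variables and gadgets for clauses.

Here we show that two remarks about like/dislike data suffice. A user whose answers are deterministic has to be a stereotype. And the center of a rectangle lies on both diagonals, so that once two adjacent corners are stereotypes, the center can be explained by adding \emph{either} of the remaining corners. This is the choice one faces when covering an edge of a graph.

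Section~\ref{sect:model} recalls the models and section~\ref{sect:hardness} states the theorem. Its entire proof is appendix~\ref{app:main}. Section~\ref{sect:nmf} and appendix~\ref{app:rank} form a supplement on the special case that arises in~\cite{stark}. Section~\ref{sect:related} compares our arguments with earlier ones and says which ideas we borrow.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and denote standard basis vectors by $\vec e_i$. The set of probability vectors in $\AR^D_+$ is $\Delta$. The support of a vector is the set of coordinates where it is nonzero. There are $U$ users, $I$ items and $Z$ possible ratings.

\section{Normalized nonnegative models}\label{sect:model}

The data form a \emph{table} of rational numbers $\mathbb{P}_u[\hat E_i=z]$, the probability that user $u$ gives item $i$ the rating $z$. Following~\cite{stark}, a \emph{$D$-dimensional NNM} for the table consists of vectors $\vec p_u\in\Delta$ and $\vec E_{iz}\in\AR^D_+$ such that
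\begin{equation}\label{eq:nnm}
  \sum_{z=1}^Z \vec E_{iz}=(1,\dots,1)^T \quad\text{for all } i,
  \qquad
  \vec p_u^{\,T}\vec E_{iz}=\mathbb{P}_u[\hat E_i=z] \quad\text{for all } u,i,z.
\end{equation}
Thus $(\vec p_u)_j$ is the weight of stereotype $j$ in user $u$, and $(\vec E_{iz})_j$ is the probability that stereotype $j$ gives item $i$ the rating $z$.

\section{Computational complexity}\label{sect:hardness}

We are concerned with the following problem.

\emph{MinDim}. Given a table, compute the least $D$ for which it has a $D$-dimensional NNM.

\begin{theorem}[{\cite[Theorem 1]{stark}}]\label{thm:main}
  \emph{MinDim} is \emph{NP}-hard.
\end{theorem}

Appendix~\ref{app:main} gives a many-one reduction from vertex cover to the decision version of \emph{MinDim}. The tables it produces have $Z=2$ and entries in $\{0,\frac12,1\}$. They have no missing entries, so the version with missing entries~\cite[Theorem 3]{stark} is covered too. The optimal models we exhibit have $\vec E_{iz}\in\{0,1\}^D$. Hence the same proof applies if items must be random variables on the set of stereotypes, as they are in~\cite{stark} before the convex relaxation.

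\section{Relation to nonnegative matrix factorization}\label{sect:nmf}

A table with a single item is a $U\times Z$ matrix, and its NNMs are its nonnegative factorizations up to scaling. The instances in~\cite{stark} are of this kind, with $D$ equal to the rank of the matrix. These restrictions are not part of Theorem~\ref{thm:main}, but they too can be obtained by a short direct argument.

\begin{theorem}\label{thm:rank}
  It is \emph{NP}-hard to decide whether a table with a single item has an NNM whose dimension is the rank of the table. This remains so for tables of rank $Z-1$.
\end{theorem}

Up to scaling, the first sentence is Vavasis's theorem~\cite{vavasis}. We derive Theorem~\ref{thm:rank} from the \emph{NP}-hardness of satisfiability in appendix~\ref{app:rank}. Neither appendix relies on the other.

\section{Related work}\label{sect:related}

The closest work is that of Kiefer and Wachter~\cite{kw} on probabilistic automata. Their \emph{hypercube problem} asks for few points of the unit cube whose convex hull contains given points. This is \emph{MinDim} for $Z=2$, so their Proposition~8 already implies Theorem~\ref{thm:main}. They reduce from 3SAT, with a gadget and three coordinates for every variable, and a different gadget and one more coordinate for every clause. The idea of forcing corners of the cube into the solution, and of encoding choices by further points next to them, is theirs. What we add is that one kind of choice and one shared auxiliary coordinate are enough. Each vertex and each edge of a graph becomes a single point. We never have to determine where the unforced points of a solution lie, because we round each of them to a largest coordinate.

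For nonnegative rank, the simplest proof we know is Shitov's~\cite{shitov}. It reduces clique cover to the nonnegative rank of a matrix with unknown entries. It then removes these entries one at a time, each at the cost of four new rows and columns, and shows that every such step raises the optimum by exactly four. Rescaling as in~\cite{stark} then gives Theorem~\ref{thm:main}. Appendix~\ref{app:main} needs neither unknown entries nor their elimination nor the rescaling. Shitov traces the hardness of nonnegative rank back to the treatment of the normal set basis problem by Jiang and Ravikumar~\cite{jr}. Their reduction, like ours, starts from vertex cover.

Vavasis~\cite{vavasis} passes through two auxiliary matrix problems to the problem of nesting a simplex between a point set and a polyhedron, and reduces 3SAT to the latter. Appendix~\ref{app:rank} is a simplification of his argument. We keep his four-point variable gadget and his count of three vectors per variable. We attach the clauses differently, as rows that test the coefficient of one common vector. This lets us write down the matrix at once and argue with supports, without classifying the solutions of the gadget.

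The convex-geometric view of nonnegative factorizations and the rescaling to stochastic matrices can be found in Cohen and Rothblum~\cite{cr}. NNMs also occur as \emph{ontological factorizations} in the work of Harrigan, Rudolph and Aaronson~\cite{hra}, who use deterministic data to bound the dimension from below.

\section{Conclusion}

Choosing the fewest stereotypes for like/dislike data contains the choice of a smallest vertex cover as a special case. This explains the \emph{NP}-hardness of \emph{MinDim} without any theory of matrix factorization.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We reduce the first of the following problems, which is \emph{NP}-hard~\cite{karp}, to the second, which is the decision version of \emph{MinDim}.

\emph{VERTEX COVER}. \emph{Instance}: a graph with vertex set $[n]$ and an integer $k\ge0$. \emph{Question}: is there a set of at most $k$ vertices that meets every edge?

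\emph{NNM$_D$}. \emph{Instance}: a table and an integer $D\geq 1$. \emph{Question}: does the table have a $D$-dimensional NNM?

Let $Z=2$. A table is then given by the points $\vec r_u=(\mathbb{P}_u[\hat E_i=1])_i$ of the cube $[0,1]^I$. Likewise, choosing the item vectors means choosing $D$ points $\vec x_j=((\vec E_{i1})_j)_i$ of that cube, possibly with repetitions. The equations in~\eqref{eq:nnm} for $z=1$ read $\vec r_u=\sum_j(\vec p_u)_j\,\vec x_j$, and they imply those for $z=2$. So \emph{NNM$_D$} asks for a set $X$ of at most $D$ points of the cube whose convex hull contains every $\vec r_u$.

Given a graph and $k$, take $D=n+k$, the items $0,1,\dots,n$, and the users
\[
  \vec r_v=\vec e_0+\vec e_v \quad\text{for each vertex } v,
  \qquad
  \vec r_{vw}=\tfrac12(\vec e_0+\vec e_v+\vec e_w) \quad\text{for each edge } vw.
\]
This takes polynomial time. We claim that
\[
  \text{the graph has a vertex cover of size at most $k$}
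  \quad\Leftrightarrow\quad
  \text{a set $X$ as above exists.}
\]

``$\Rightarrow$'': let $X$ consist of all points $\vec r_v$ together with the points $\vec e_v$ for $v$ in the cover. If $v$ covers the edge $vw$, then $\vec r_{vw}=\frac12(\vec e_v+\vec r_w)$ lies in the convex hull of $X$.

``$\Leftarrow$'': the $n$ points $\vec r_v$ are extreme points of the cube, so they belong to $X$. For each of the at most $k$ other points $\vec y\in X$, select a vertex $v\in[n]$ for which $y_v$ is largest. We show that every edge $vw$ contains a selected vertex. Write $\vec r_{vw}$ as a convex combination of points of $X$ with positive weights. Since $\vec r_{vw}$ satisfies the linear inequality
\[
  y_v+y_w>y_0,
\]
so does one of these points; call it $\vec y$. None of $\vec r_1,\dots,\vec r_n$ satisfies the inequality, so a vertex was selected for $\vec y$. By nonnegativity, $\vec y$ vanishes outside $\{0,v,w\}$ because $\vec r_{vw}$ does. As $y_v+y_w>0$, the selected vertex is $v$ or $w$. \qed

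\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

We reduce from satisfiability of formulas in conjunctive normal form, which is \emph{NP}-hard~\cite{karp}. Variable $j\in[n]$ has the literals $+j$ and $-j$, and a clause is a nonempty set of literals.

We build a matrix with $Z=3n+2$ columns: three columns $\alpha_j,\beta_j,\gamma_j$ for each variable and two common columns $f,g$. It has one row $\vec o$ and four rows for each variable, with zeros in all columns not shown:
\[
\begin{array}{c|ccc|cc}
              & \alpha_j & \beta_j & \gamma_j & f & g\\ \hline
  \vec o      & 0&0&0&1&1\\
  \vec a_j    & 1&0&1&1&0\\
  \vec b_j    & 0&1&1&0&1\\
  \vec t_{+j} & 1&1&3&2&1\\
  \vec t_{-j} & 1&1&1&1&2
\end{array}
\]
Each clause $C$ contributes the row $\bigl(\sum_{\ell\in C}\vec t_\ell\bigr)-\vec o$, which is nonnegative and nonzero. All rows lie in the hyperplane
\[
  H:\quad f-g=\sum_j(\gamma_j-2\beta_j),
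\]
and the $3n+1$ rows $\vec o,\vec a_j,\vec b_j,\vec t_{+j}$ are linearly independent. Hence the rows span $H$ and the rank is $D=3n+1$.

Dividing each row by its sum gives a table with a single item, in polynomial time. A $D$-dimensional NNM for this table amounts to $D$ probability vectors in $\AR^Z$ whose convex hull contains the normalized rows. If a probability vector is a nonnegative combination of probability vectors, then the coefficients sum to one. So, by rescaling, such an NNM exists if and only if all rows of our matrix are nonnegative combinations of $D$ nonzero nonnegative vectors, which we call \emph{generators}. We claim that
\[
  \text{the formula is satisfiable}\quad\Leftrightarrow\quad\text{there are $3n+1$ such generators.}
\]

``$\Rightarrow$'': fix a satisfying assignment. Take $\vec o$ and, for each $j$, the three generators
\[
\begin{array}{llll}
  \vec a_j, & \vec t_{+j}-\vec a_j-\vec o=(0,1,2\,|\,0,0), & \vec t_{-j}-\vec a_j=(0,1,0\,|\,0,2) & \text{if $j$ is true,}\\[2pt]
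  \vec b_j, & \vec t_{-j}-\vec b_j-\vec o=(1,0,0\,|\,0,0), & \vec t_{+j}-\vec b_j=(1,0,2\,|\,2,0) & \text{if $j$ is false.}
\end{array}
\]
The average of the last two vectors is $\vec b_j$ in the first line and $\vec a_j$ in the second. The rows $\vec t_{\pm j}$ are sums of generators, and so is $\vec t_\ell-\vec o$ for every true literal $\ell$. Hence so is every clause row.

``$\Leftarrow$'': the span of the $3n+1$ generators contains $H$, so they form a basis of $H$. Every row therefore has a unique expansion in the generators, and its coefficients are nonnegative. Say that a row \emph{uses} the generators whose coefficients are positive. Their supports are contained in the support of the row.

The only vectors of $H$ supported in $\{f,g\}$ are the multiples of $\vec o$, so after rescaling, $\vec o$ is a generator. The supports of any two of the rows $\vec o,\vec a_1,\vec b_1,\dots,\vec a_n,\vec b_n$ share at most one column, which is $f$, $g$ or some $\gamma_j$. No nonzero vector of $H$ is supported in one such column. Hence no two of these rows use a common generator.

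By the identity
\[
  \vec t_{+j}+\vec t_{-j}=2\vec a_j+2\vec b_j+\vec o,
\]
the rows $\vec t_{\pm j}$ can use only $\vec o$ and generators used by $\vec a_j$ or $\vec b_j$. Since $\vec o,\vec a_j,\vec b_j,\vec t_{+j}$ are independent, $\vec a_j$ and $\vec b_j$ together use at least three generators. There are only $3n$ generators besides $\vec o$, so for each $j$ they use exactly three. Thus one of $\vec a_j,\vec b_j$ uses a single generator. Declare variable $j$ true if this row is $\vec a_j$, and false if it is $\vec b_j$.

If $j$ is true, the expansion of $\vec t_{-j}$ has the form $\lambda\vec a_j+\mu\vec o+\vec w$, where $\vec w$ is a combination of generators used by $\vec b_j$. In particular, $\vec w$ vanishes in the columns $\alpha_j$ and $f$. These columns give $1=\lambda$ and $1=\lambda+\mu$, so $\mu=0$. If $j$ is false, the columns $\beta_j$ and $g$ show in the same way that $\vec t_{+j}$ does not use $\vec o$. So $\vec t_\ell$ does not use $\vec o$ whenever the literal $\ell$ is false. If all literals of a clause were false, the coefficient of $\vec o$ in its row would be $-1$. Hence the assignment satisfies every clause. \qed

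\end{document}
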